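# A Sharp Threshold for the Screening Consistency of Posterior Mean Screening with Arbitrary Prior Knowledge

Claude

*Autonomous unpublished manuscript*

*Abstract:* Posterior mean screening (PMS) ranks the predictors of a linear model by their posterior means under a normal prior. He and Kang (2022) gave sufficient conditions for it to separate the active from the inactive predictors. We determine when separation occurs. For normal designs, it is governed by one explicit index, whose critical value is one. The dimension, the design covariance, the coefficients, the prior mean, the prior covariance and the ridge parameter are unrestricted, provided that an effective sample size diverges. We give finite-sample bounds on both sides of the threshold, the exact exponent of the error probability, and the probability of success at the threshold. The errors may have any distribution, and without a ridge the design may be any elliptical one. The criterion yields an exact sample size for priors that omit active predictors. It also shows that the existing consistency statements for high-dimensional ordinary least-squares projection need an additional condition.

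*Key words and phrases:* Linear regression, phase transition, posterior mean screening, prior misspecification, screening consistency.

## 1. Introduction

In imaging and genomic studies, a regression model may have thousands of predictors per observation. An analysis then usually begins by scoring every predictor and discarding those with low scores. The basic theoretical question is whether the scores of the active predictors exceed all the others. This property is called screening consistency.

Fan and Lv (2008) used marginal correlations as scores. To allow for dependent predictors, Wang and Leng (2016) introduced the high-dimensional ordinary least-squares projection (HOLP). Wang, Leng and Dunson (2015) studied it further, and Wang et al. (2025) proposed a variant based on ridge partial correlations. For random designs, these papers state sufficient conditions in terms of the sparsity, the smallest signal and the condition number of the design covariance.

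He and Kang (2022) brought prior knowledge into this framework through PMS, which contains HOLP as a special case. Their Theorem 1 bounds the failure probability by a multiple of $\exp\{-Cn^{1-\xi_1}/(2\log n)\}$, for some $0<\xi_1<1$, plus a term depending on the tails of the errors. Its conditions include $\|\Lambda^{-1}(\mu-\beta)\|_\infty=O(n^\gamma/p)$ for the prior mean $\mu$, several bounds on the prior covariance $\Lambda$, and $\log p=o(n^{1-\xi_1}/\log n)$. The theorem has no converse, so it does not say how much misspecification PMS can tolerate.

More precise results exist for neighboring problems. Fletcher, Rangan and Goyal (2009) and Genovese et al. (2012) studied support recovery by marginal regression, and Gao and Stoev (2020) found exact boundaries for thresholding in sequence models. Dobriban and Wager (2018) computed the limiting risk of ridge regression, and Cheng and Montanari (2024) gave dimension-free risk approximations. Closest to our method, Han and Xu (2023) approximated ridge estimators by a Gaussian sequence model when $p\asymp n$ and the covariance has bounded norm. Lam, Dörnemann and Dette (2026) proved central limit theorems for linear functionals of ridge estimators. Screening requires simultaneous control of all coordinates, each on its own scale, when $p\gg n$.

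In this work, we associate with each threshold $\alpha$ an index $w_\alpha$, the expected maximum of an explicit normal vector. Once every single coordinate is classified reliably, PMS is consistent if $w_\alpha$ stays below one and inconsistent if it stays above one. No condition is placed on $p$, on the sparsity, on any condition number, or on the accuracy of the prior.

As an illustration, take $\Lambda=I$, no ridge and $p\gg n$. Let the predictors have common correlation $\varrho$, and let the nonzero coefficients be $\pm b$. Suppose the prior mean is correct except that it omits $k=o(n)$ active predictors. Then the critical sample size is
$$
2\Big\{k+\frac{\sigma^2}{(1-\varrho)b^2}\Big\}\big(\sqrt{\log p}+\sqrt{\log k}\big)^2 .
$$
It depends on the number of omitted predictors rather than on the size of the true model. For fixed $\varrho>0$, the condition number in this example is of order $p$.

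Section 2 states the main theorem. Section 3 applies it to several kinds of prior knowledge, and Section 4 discusses its scope. The proofs are in the Supplementary Material that follows.

## 2. Posterior Mean Variable Screening

### 2.1. Notation and model specification

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The letters $C,c,c_0,c_1$ denote positive universal constants, and $C,c$ may change between occurrences. In asymptotic statements, every parameter may depend on $n$.

Consider the model
$$
Y=X\beta+\epsilon,\qquad X=Z\Sigma^{1/2}\in\mathbb R^{n\times p},
$$
where $\Sigma$ is positive definite and $\epsilon$ is independent of $Z$. The active set $\mathcal M_0=\{j:\beta_j\ne0\}$ and its complement are nonempty, and $\beta_{\min}=\min_{j\in\mathcal M_0}|\beta_j|$. The prior is given by a vector $\mu$, a positive definite matrix $\Lambda=(\lambda_{jk})$ and a ridge parameter $\theta\ge0$. When $\theta=0$, we require $p>n$.

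We assume any one of the following conditions.

*D1.* The entries of $Z$ are independent standard normal, and $\epsilon\sim \mathrm N(0,\sigma^2I_n)$ with $\sigma>0$.

*D2.* The matrix $Z$ is as in D1, and $\epsilon$ is arbitrary. Put $\hat\sigma^2=\|\epsilon\|^2/n$.

*D3.* We have $\theta=0$, the matrix $Z$ has rank $n$, $ZO$ has the law of $Z$ for every orthogonal $O$, and $\epsilon$ is arbitrary. Put $\hat\sigma^2=(p-n+1)\,\epsilon^{\mathrm T}(ZZ^{\mathrm T})^{-1}\epsilon/n$.

Under D2 and D3, probabilities are conditional on $\hat\sigma=\sigma$, where $\sigma>0$. Condition D3 contains the spherically symmetric designs of Wang and Leng (2016), and does not need their eigenvalue concentration assumption.

### 2.2. PMS statistics

The statistic of He and Kang (2022) is
$$
\hat\beta=\mu+\Lambda X^{\mathrm T}\Omega(Y-X\mu),\qquad \Omega=(X\Lambda X^{\mathrm T}+\theta I_n)^{-1}. \tag{2.1}
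$$
Let $h_1\ge\dots\ge h_p$ be the eigenvalues of $\Sigma^{1/2}\Lambda\Sigma^{1/2}$. Define the effective ridge $\kappa>0$ and the effective sample size $N$ by
$$
\frac\theta\kappa+\sum_{i=1}^p\psi_i=n,\qquad \psi_i=\frac{h_i}{h_i+\kappa},\qquad N=n-\sum_{i=1}^p\psi_i^2 . \tag{2.2}
$$
The first equation has a unique solution, by monotonicity. Put
$$
\Gamma=(\Sigma+\kappa\Lambda^{-1})^{-1},\qquad m=\mu+\Gamma\Sigma(\beta-\mu),\qquad \omega^2=\sigma^2+\|\Sigma^{1/2}(\beta-m)\|^2 .
$$
These quantities are familiar from the theory of ridge regression (Han and Xu (2023); Cheng and Montanari (2024)). We have $\omega\le\omega_0$, where $\omega_0^2=\sigma^2+\|\Sigma^{1/2}(\beta-\mu)\|^2$.

For independent $g\sim\mathrm N(0,I_p)$ and $\zeta\sim\mathrm N(0,1)$, let
$$
\xi=N^{-1/2}\,\Gamma\{\omega\Sigma^{1/2}g+\zeta\,\Sigma(\beta-m)\}. \tag{2.3}
$$
Denote its covariance matrix by $V$, and put $s_j^2=V_{jj}$. The Cauchy–Schwarz inequality gives
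$$
\omega^2\,\Gamma\Sigma\Gamma/N\preceq V\preceq2\omega^2\,\Gamma\Sigma\Gamma/N. \tag{2.4}
$$

The requirement $N\to\infty$ is mild. Suppose that $\theta+\sum_{i>k}h_i\ge2nh_{k+1}$ for some $k$, which is an effective rank condition of the kind used by Bartlett et al. (2020). Then (2.2) gives $\kappa\ge h_{k+1}$, and so
$$
N=\theta/\kappa+\sum_i\psi_i(1-\psi_i)\ge(n-k)/2. \tag{2.5}
$$
The $k$ leading eigenvalues may be arbitrarily large, as in a factor model.

Our tool is a comparison of $\hat\beta$ with $m+\xi$. Let $\|b\|_*=\max_i|a_i^{\mathrm T}b|$ for finitely many nonzero vectors $a_i$. Put $w_*=E\|\xi\|_*$ and $v_*=\max_i\operatorname{sd}(a_i^{\mathrm T}\xi)$. Let $\mathcal A^\varepsilon$ denote the closed $\varepsilon$-neighborhood of a set $\mathcal A$ in this seminorm.

**Proposition 1.** *Let $1\le z\le c_0\sqrt N$ and $\varepsilon=Cz(w_*+v_*z)/\sqrt N$. For every Borel set $\mathcal A\subset\mathbb R^p$,*
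$$
P(\hat\beta\in\mathcal A)\le e^{Cz^3/\sqrt N}\,P(m+\xi\in\mathcal A^\varepsilon)+Ce^{-cz^2}. \tag{2.6}
$$
*The same inequality holds with $\hat\beta$ and $m+\xi$ interchanged. In particular,*
$$
P\{\|\hat\beta-m\|_*>C(w_*+v_*z)\}\le Ce^{-cz^2}. \tag{2.7}
$$

### 2.3. Screening consistency

For $\alpha>0$, define
$$
\mathcal E_\alpha=\Big\{b:\min_{j\in\mathcal M_0}|b_j|>\alpha>\max_{j\notin\mathcal M_0}|b_j|\Big\}.
$$
The event $\hat\beta\in\mathcal E_\alpha$ is the one in Theorem 1 of He and Kang (2022). Let $\mathcal E_\alpha^+$ be the subset of $\mathcal E_\alpha$ on which $b_j$ has the sign of $m_j$ for all $j\in\mathcal M_0$, with the convention $\operatorname{sgn}0=1$.

Define the margins $d_j=|m_j|-\alpha$ for $j\in\mathcal M_0$ and $d_j=\alpha-|m_j|$ for $j\notin\mathcal M_0$. Put
$$
w_\alpha=E\max_{j\le p}\frac{|\xi_j|}{d_j},\qquad v_\alpha=\max_{j\le p}\frac{s_j}{d_j}.
$$
Both are set to infinity if some margin is not positive.

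**Theorem 1** (Sharp Screening Consistency)**.** *Assume D1, D2 or D3.*

*(a) If $w_\alpha<1$, then*
$$
P(\hat\beta\in\mathcal E_\alpha)\ge P(\hat\beta\in\mathcal E_\alpha^+)\ge1-C\exp\{-c(1-w_\alpha)^2\min(N,v_\alpha^{-2})\}.
$$
*If $1<w_\alpha<\infty$, then*
$$
P(\hat\beta\in\mathcal E_\alpha^+)\le C\exp\{-c(w_\alpha-1)^2\min(N/w_\alpha^2,\,v_\alpha^{-2})\}.
$$

*In the remaining parts, suppose that $N\to\infty$.*

*(b) For $P(\hat\beta\in\mathcal E_\alpha^+)\to1$, it is sufficient that $v_\alpha\to0$ and $\limsup w_\alpha<1$. It is necessary that $v_\alpha\to0$ and $\limsup w_\alpha\le1$.*

*(c) If $w_\alpha\to0$ and $Nv_\alpha^2\to\infty$, then $P(\hat\beta\notin\mathcal E_\alpha^+)=\exp[-\{1+o(1)\}/(2v_\alpha^2)]$.*

*(d) If $(\log p)^2=o(N)$, then $P(\hat\beta\in\mathcal E_\alpha^+)-P(m+\xi\in\mathcal E_\alpha^+)\to0$, whatever the value of $w_\alpha$.*

*(e) Suppose that*
$$
\max_{j\in\mathcal M_0}s_j\sqrt{2\log(2|\mathcal M_0|)}\le3\alpha/2. \tag{2.8}
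$$
*Then $P(\hat\beta\in\mathcal E_\alpha)\to1$ if and only if $P(\hat\beta\in\mathcal E_\alpha^+)\to1$.*

Part (b) replaces Conditions A4–A6 of He and Kang (2022) by a criterion that is also necessary, apart from the boundary value one. Part (d) addresses that boundary. Condition (2.8) is used only to remove the signs from the converse. It rules out active coordinates so noisy that they clear the threshold with either sign.

The tails of the errors do not restrict the dimension. The indices $w_\alpha$ and $v_\alpha$ increase with $\sigma$, while $m$ and $N$ do not depend on it. Hence, under D2 or D3, the first bound in (a) holds unconditionally after subtracting $P\{\hat\sigma\notin(0,\sigma]\}$. Under D2, this term vanishes for independent errors from a fixed law whose second moment lies in $(0,\sigma^2)$.

### 2.4. Choice of thresholding parameters

In practice, $\alpha$ is chosen from the data. No choice can recover the signed support unless the statistics are correctly ordered, that is, unless $\hat\beta$ belongs to
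$$
\mathcal R=\Big\{b:\min_{j\in\mathcal M_0}\operatorname{sgn}(\beta_j)b_j>\max_{l\notin\mathcal M_0}|b_l|\Big\}.
$$
This is the strong screening consistency of Wang, Leng and Dunson (2015).

For $j\in\mathcal M_0$ and $l\notin\mathcal M_0$, put $d_{jl}^\pm=\operatorname{sgn}(\beta_j)m_j\pm m_l$ and $\xi_{jl}^\pm=\operatorname{sgn}(\beta_j)\xi_j\pm\xi_l$. Let
$$
w_{\mathcal R}=E\max_{j,l,\pm}\frac{|\xi_{jl}^\pm|}{d_{jl}^\pm},\qquad v_{\mathcal R}=\max_{j,l,\pm}\frac{\operatorname{sd}(\xi_{jl}^\pm)}{d_{jl}^\pm},
$$
with the same convention for nonpositive margins.

**Theorem 2** (Ranking Consistency)**.** *Parts (a)–(d) of Theorem 1 hold with $(\mathcal E_\alpha^+,w_\alpha,v_\alpha)$ replaced by $(\mathcal R,w_{\mathcal R},v_{\mathcal R})$.*

## 3. Incorporating Prior Knowledge

### 3.1. Priors close to the truth

We first give a sufficient condition that is easy to check. Let
$$
t_0=\theta+\operatorname{tr}(\Sigma\Lambda),\qquad \bar s=\frac{2\omega_0}{t_0}\Big(nh_1\max_j\lambda_{jj}\Big)^{1/2},\qquad \Delta=\min_{j\in\mathcal M_0}|m_j|-\max_{j\notin\mathcal M_0}|m_j| .
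$$

**Corollary 1.** *Suppose that $t_0\ge2nh_1$ and $\Delta\ge4\bar s\sqrt{2\log(2p)}$. Then, for some $\alpha$,*
$$
P(\hat\beta\notin\mathcal E_\alpha)\le C\exp\{-c\min(n,\Delta^2/\bar s^2)\}.
$$
*If $t_0\ge4n\|\Lambda\Sigma\|_\infty$, then $t_0\ge2nh_1$ and $\Delta\ge\beta_{\min}-4\|\beta-\mu\|_\infty$.*

For comparison with He and Kang (2022), let $\Lambda=I$ and let $\Sigma$ be a correlation matrix with $\|\Sigma\|_\infty=O(1)$. Suppose that $\omega_0=O(1)$ and $p/n\to\infty$. Their A4 and A5 require $\|\beta-\mu\|_\infty=O(n^\gamma/p)$ and $\beta_{\min}\ge n^a/p$ for a certain exponent $a$. If $a>\gamma$ and $\log p=o(n^{2a-1})$, Corollary 1 gives a failure exponent of order at least $\min(n,n^{2a-1})$. This holds for every $\theta$ and loses no logarithmic factor.

In this regime, however, the prior mean already separates the two sets of predictors. We next consider priors that do not.

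### 3.2. Priors that omit active predictors

Let $\Sigma=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^{\mathrm T}$ with $0\le\varrho<1$, and let $\Lambda=I$ and $\theta=0$. Suppose that $|\beta_j|=b$ on $\mathcal M_0$. Let $\mu=\beta$ except at $k\ge1$ active coordinates, where $\mu_j=0$. Define
$$
n^*=\frac{2\{\sigma^2+(1-\varrho)(1-n/p)^2kb^2\}}{(1-\varrho)(1-n/p)\,b^2}\big(\sqrt{\log p}+\sqrt{\log k}\big)^2 .
$$

**Corollary 2.** *Let $n\to\infty$, $p\ge2n$, $|\mathcal M_0|\le p/2$ and $k=o(n)$. If $\liminf n/n^*>1$, then $P(\hat\beta\in\mathcal E_\alpha\cap\mathcal R)\to1$ for some sequence of thresholds. If $\limsup n/n^*<1$, then $P(\hat\beta\in\mathcal R)\not\to1$, and $P(\hat\beta\in\mathcal E_\alpha)\not\to1$ for every sequence of thresholds.*

The case $k=|\mathcal M_0|$ gives the exact threshold for HOLP. For other covariance matrices, the margins can be too small even when the signals are strong.

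**Example 1.** Assume D1 with $\sigma=1$, $\mu=0$, $\Lambda=I$, $\theta=0$ and $p=n^2$. Let $\Sigma$ be the identity except that $\Sigma_{12}=\Sigma_{21}=1/2$, and let $\beta=(2,-1,0,\dots,0)^{\mathrm T}$.

Here $\kappa\sim N\sim n$ and $\Sigma\beta=(3/2,0,\dots,0)^{\mathrm T}$. Hence $m_2=O(n^{-2})$, and $m_j=0$ for $j\ge3$. Every $s_j$ is of order $n^{-3/2}$, and $\xi_3,\dots,\xi_p$ are independent. By Proposition 1, $\hat\beta_2=O_p(n^{-3/2})$, whereas $n^{3/2}\max_{j\ge3}|\hat\beta_j|\to\infty$ in probability. The probability that any threshold separates the two sets therefore tends to zero.

This example has two fixed signals and condition number three. It satisfies the hypotheses of Theorem 2 of Wang and Leng (2016) and Theorem 6 of Wang, Leng and Dunson (2015), as stated in their arXiv versions. Those statements therefore need a further condition. The reason is that the $(1,2)$ entry of $X^{\mathrm T}(XX^{\mathrm T})^{-1}X$ is of order $n/p$, rather than $\sqrt n/p$. Theorems 1 and 2 supply the missing condition.

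Knowledge of $\Sigma$ removes the difficulty. If $\Lambda=\Sigma^{-1}$, $\mu=0$ and $p\ge2n$, then $m=\psi_1\beta$ and $N\ge n/2$. By (2.4), the threshold $\alpha=\psi_1\beta_{\min}/2$ has $w_\alpha^2\le32\,\omega_0^2\max_j(\Sigma^{-1})_{jj}\log(2p)/(n\beta_{\min}^2)$, for every $\Sigma$.

### 3.3. Priors on selection and group-level importance

He and Kang (2022) also estimate the prior mean within a given subspace. Let $T$ be a $p\times q$ matrix of rank $q<n$, and let $\hat\beta_T$ be (2.1) with $\mu$ replaced by
$$
\tilde\mu=T(T^{\mathrm T}X^{\mathrm T}XT)^{-1}T^{\mathrm T}X^{\mathrm T}Y .
$$
Their selection statistic arises when the columns of $T$ are coordinate vectors, and their group statistic when the columns are group indicators. Their weight matrices preserve the column space of $XT$, so their weighted least-squares estimates equal $\tilde\mu$.

Compute $\hat\beta$, $m$, $\omega$, $\omega_0$, $\xi$ and the margins with the deterministic prior mean $\mu=T(T^{\mathrm T}\Sigma T)^{-1}T^{\mathrm T}\Sigma\beta$. Let $w'_\alpha$ and $v'_\alpha$ be defined as $w_\alpha$ and $v_\alpha$, with $\xi$ replaced by
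$$
\xi'=\omega_0n^{-1/2}(I-\Gamma\Sigma)\,T(T^{\mathrm T}\Sigma T)^{-1/2}g',\qquad g'\sim\mathrm N(0,I_q).
$$

**Theorem 3** (Screening Consistency for $\hat\beta_T$)**.** *Assume D1 and $q\,\omega_0=o(\omega\sqrt N)$. For every sequence of seminorms as in Proposition 1,*
$$
\|\hat\beta_T-\hat\beta-(I-\Gamma\Sigma)(\tilde\mu-\mu)\|_*=o_p(w_*). \tag{3.1}
$$
*If $v_\alpha+v'_\alpha\to0$ and $\limsup(w_\alpha+w'_\alpha)<1$, then $P(\hat\beta_T\in\mathcal E_\alpha)\to1$.*

**Example 2.** Let $\Sigma=\Lambda=I$ and $p/n\to\infty$. Fix $\theta$, $\sigma$, the nonzero coefficients and a preselected set. Suppose that this set contains an inactive index $l$ and omits an active index $j$. Then a consistent threshold exists if and only if $p=o(n^{3/2})$.

Indeed, $\psi_1\sim n/p$, and (2.7) and (3.1) show that $\hat\beta_{T,j}=\psi_1\{\beta_j+o_p(1)\}$, while $\sqrt n\,\hat\beta_{T,l}$ converges in law to $\mathrm N(0,\omega_0^2)$. Separation thus requires $\psi_1\sqrt n\to\infty$. Conversely, under that condition the threshold $\alpha=\psi_1\beta_{\min}/2$ gives $w_\alpha=O\{(\log p/n)^{1/2}\}\to0$ and $w'_\alpha=O\{(\psi_1\sqrt n)^{-1}\}\to0$, so Theorem 3 applies.

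## 4. Discussion

The screening consistency of PMS is determined by the center $m$ and the covariance $V$. Prior knowledge helps by widening the margins and by reducing the residual scale $\omega$. Theorem 1 states how much of each is needed.

Some cases remain open. Theorem 3 gives only a sufficient condition and requires $q=o(\sqrt N)$. For $\theta>0$, our sharp results require a normal design. For a design as in D3, passing from $\theta=0$ to $\theta>0$ changes $\hat\beta_j$ by at most
$$
\theta\,\|(X\Lambda)_{\cdot j}\|\,\|Y-X\mu\|\big/\lambda_{\min}(X\Lambda X^{\mathrm T})^2 .
$$
The sufficient condition for $\theta=0$ therefore carries over when these bounds are uniformly $o_p(d_j)$. We have not determined the threshold for larger $\theta$ under such designs. Finally, our comparison with He and Kang (2022) rests on the conditions printed in their article. Their Conditions A1–A3, which they describe as similar to those of Wang and Leng (2016), are not used here.

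## Supplementary Material

We use four standard facts. For the first three, see Boucheron, Lugosi and Massart (2013).

(G1) If $f$ is $v$-Lipschitz and $g$ is standard normal, then $\operatorname{Var}f(g)\le v^2$ and $P\{f(g)-Ef(g)\ge vz\}\le e^{-z^2/2}$.

(G2) The expected seminorm of a centered normal vector is monotone in its covariance matrix, by Jensen's inequality.

(G3) The expected maximum of $k$ absolute standard normal variables is at most $\sqrt{2\log(2k)}$. Under independence, it is $\sqrt{2\log k}+O(1)$.

(G4) If $G\in\mathbb R^k$ is centered normal with unit variances, then $P(G\le y+\varepsilon\mathbf 1)-P(G\le y)\le\varepsilon(\sqrt{2\log k}+2)$ for all $y$ and $\varepsilon>0$. This is Nazarov's inequality; see Chernozhukov, Chetverikov and Kato (2017).

### S1. Proof of Proposition 1

We write $\hat\beta$ as a function of a pair $(\zeta,g)$, and show that the density of this pair is close to the standard normal density $\phi$. The change of variables is of Kac–Rice type (Azaïs and Wschebor (2009)), a method applied to empirical risk minimization by Asgari, Montanari and Saeed (2025). The link between the effective ridge and expected determinants appears in Dereziński, Liang and Mahoney (2020).

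Assume D1 until the last step. By taking $c_0$ small, we may suppose that $N$ exceeds any given constant. Treat the noise as an extra predictor by setting
$$
\bar Z=(Z,\epsilon/\sigma),\quad H=\operatorname{diag}(\Sigma^{1/2}\Lambda\Sigma^{1/2},0),\quad u=\begin{pmatrix}\Sigma^{1/2}(\beta-\mu)\\ \sigma\end{pmatrix},\quad J=(\Lambda\Sigma^{1/2},0).
$$
Let $r=\Omega\bar Zu$, $\rho=\|r\|$ and $x=\bar Z^{\mathrm T}r/\rho$, so that $\hat\beta=\mu+\rho Jx$. Multiplying $\Omega^{-1}r=\bar Zu$ by $r^{\mathrm T}$ gives
$$
\rho=u^{\mathrm T}x/a,\qquad a=\theta+x^{\mathrm T}Hx .
$$
Thus $x$ lies almost surely in the open set $\mathcal X=\{x:u^{\mathrm T}x>0,\ a>0\}$, and $\rho$ is a function of $x$. On $\mathcal X$, define
$$
y=u/\rho-Hx,\qquad H_x=H-Hxx^{\mathrm T}H/a,\qquad A=P_yH_xP_y,
$$
where $P_y$ is the orthogonal projection onto $y^\perp$. Note that $x^{\mathrm T}y=\theta$ and $H_x\succeq0$. Also $y\ne0$, since its last coordinate is $\sigma/\rho$.

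For $t\in\mathbb R$, put
$$
\tau=e^t/\kappa,\qquad B=B_t=(I+\tau H)^{-1},\qquad \Pi=I-B=\tau HB .
$$
Let $S_{A,t}$ be a sum of independent variables: one Poisson variable with mean $\tau\theta$, and one Bernoulli variable with mean $\tau\lambda/(1+\tau\lambda)$ for each eigenvalue $\lambda$ of $A$. Write $p_A(t)=P(S_{A,t}=n-1)$, with $A$ held fixed.

**Lemma 1.** *The density of $x$ on $\mathcal X$ is*
$$
c_n\,\phi(x)\,\|y\|^{1-n}\,\tau^{1-n}e^{\tau\theta}\det(I+\tau A)\,p_A(t),\qquad c_n=2\int_0^\infty s^ne^{-s^2/2}\,ds .
$$
*This expression does not depend on $t$.*

*Proof.* A prime denotes restriction to the first $p$ coordinates, and $z_i^{\mathrm T}$ is the $i$th row of $Z$. Let $K=ZH'Z^{\mathrm T}+\theta I$. Given $Z$, the vector $r$ has density $\det(K)\prod_i\phi_\sigma\{(Kr-Zu')_i\}$, where $\phi_\sigma$ is the $\mathrm N(0,\sigma^2)$ density.

To find the law of $x$, integrate over $r$ in polar coordinates. The law of $Z$ is invariant under left rotations, so we may take $r=(\rho,0,\dots,0)^{\mathrm T}$, with weight $|\mathbb S^{n-1}|\rho^{n-1}d\rho$. Then $x'=z_1$, and
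$$
(Kr-Zu')_1=\rho a-z_1^{\mathrm T}u'=\sigma x_{p+1},\qquad (Kr-Zu')_i=-\rho z_i^{\mathrm T}y'\quad(i\ge2).
$$
The Schur complement formula gives $\det K=a\det(\theta I+Z_2H_x'Z_2^{\mathrm T})$, where $Z_2$ consists of the last $n-1$ rows. For fixed $z_1$, we have $a\,\phi_\sigma(\sigma x_{p+1})\,d\rho=\phi(x_{p+1})\,dx_{p+1}$.

For $i\ge2$, the product $\phi(z_i)\phi_\sigma(\rho z_i^{\mathrm T}y')$ equals $(2\pi)^{-1/2}(\rho\|y\|)^{-1}$ times the $\mathrm N(0,I-y'y'^{\mathrm T}/\|y\|^2)$ density. This is the law of the first $p$ coordinates of a $\mathrm N(0,P_y)$ vector. Hence $x$ has density
$$
|\mathbb S^{n-1}|(2\pi)^{(1-n)/2}\phi(x)\|y\|^{1-n}\,E\det(\theta I+GAG^{\mathrm T}),
$$
where $G$ is an $(n-1)\times(p+1)$ standard normal matrix.

By the Cauchy–Binet formula, each principal minor of order $k$ of $GAG^{\mathrm T}$ has mean $k!\,\mathrm e_k(A)$, where $\mathrm e_k(A)$ is the $k$th elementary symmetric function of the eigenvalues. Therefore
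$$
E\det(\theta I+GAG^{\mathrm T})=(n-1)!\sum_{k=0}^{n-1}\frac{\theta^{n-1-k}\,\mathrm e_k(A)}{(n-1-k)!}=(n-1)!\,\tau^{1-n}e^{\tau\theta}\det(I+\tau A)\,p_A(t).
$$
Finally, $|\mathbb S^{n-1}|(2\pi)^{(1-n)/2}(n-1)!=c_n$ by the duplication formula for the gamma function. ∎

Now let $\chi$ be a chi variable with $n+1$ degrees of freedom, independent of the data. Make $t$ random by setting $\tau=\chi/\|y\|$, and put $g=x-\tau y\in\mathbb R^{p+1}$. Define
$$
\nu=Bu/\|Bu\|,\qquad L=\nu^{\mathrm T}(B-\Pi)g,\qquad U=\tau\theta+g^{\mathrm T}\Pi Bg,
$$
and let $\ell$ be the positive root of $\ell^2+L\ell=U$.

**Lemma 2.** *Almost surely,*
$$
\hat\beta=\mu+\tau JB\,(u+\|Bu\|\,g/\ell). \tag{S.1}
$$
*The pair $(t,g)$ has density $\phi(g)\,W\,p_A(t)$, where $A$ and $W\ge0$ are functions of $(t,g)$. Both $\ell$ and $\sqrt W$ are within $|L|+|\nu^{\mathrm T}g|$ of $\sqrt U$.*

*Proof.* Given $x$, the density of $\tau$ is $2c_n^{-1}\tau^n\|y\|^{n+1}e^{-\tau^2\|y\|^2/2}$. Since $\|g\|^2=\|x\|^2-2\tau\theta+\tau^2\|y\|^2$, Lemma 1 shows that $(t,x)$ has density
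$$
2\phi(g)\,\tau^2\|y\|^2\det(I+\tau A)\,p_A(t). \tag{S.2}
$$

*Inversion.* Fix $t$. From $g=B^{-1}x-\tau u/\rho$, we obtain
$$
x=Bg+\ell\nu,\qquad \tau y=\ell\nu-\Pi g, \tag{S.3}
$$
with $\ell=\tau\|Bu\|/\rho>0$. The identity $x^{\mathrm T}y=\theta$ becomes $\ell^2+L\ell=U$, which has at most one positive root. So this $\ell$ is the one defined above, the map $x\mapsto g$ is injective on $\mathcal X$, and (S.1) holds.

Conversely, take $g$ with $U>0$, define $x$ and $y$ by (S.3), and put $\rho=\tau\|Bu\|/\ell$. Then $y=u/\rho-Hx$ and $x^{\mathrm T}y=\theta$, so $u^{\mathrm T}x=\rho a$. Thus $x\in\mathcal X$ and $x$ is mapped to $g$, unless $a=0$. That exception forces $\theta=0$, hence $p\ge2$, and $\Pi Bg\in\operatorname{span}(\Pi\nu)$, which is a null set. The image of $\mathcal X$ therefore has full measure.

*The two determinants.* Put
$$
Q_1=\tau^2y^{\mathrm T}By,\qquad Q_2=\tau\theta+x^{\mathrm T}\Pi x,\qquad Q_3=\tau y^{\mathrm T}\Pi x .
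$$
The gradient of $1/\rho$ is $(Hx-y)/u^{\mathrm T}x$. Using $u/\rho=y+Hx$ and $x^{\mathrm T}y=\theta$, we find
$$
\det\frac{\partial g}{\partial x}=\frac{u^{\mathrm T}B(x+\tau y)}{u^{\mathrm T}x\,\det B}=\frac{Q_1+Q_2}{\tau a\det B}>0 .
$$
The rank-one update formulas give
$$
\det(I+\tau H_x)=\frac{Q_2}{\tau a\det B},\qquad (I+\tau H_x)^{-1}=B+\frac{\Pi xx^{\mathrm T}\Pi}{Q_2}.
$$
By the cofactor formula, $\|y\|^2\det(I+\tau A)=\det(I+\tau H_x)\,y^{\mathrm T}(I+\tau H_x)^{-1}y$. Hence
$$
\tau^2\|y\|^2\det(I+\tau A)=\frac{Q_1Q_2+Q_3^2}{\tau a\det B}.
$$
Dividing (S.2) by the Jacobian gives the stated density, with
$$
W=\frac{2(Q_1Q_2+Q_3^2)}{Q_1+Q_2}.
$$

*The bounds.* By (S.3), $Q_1+Q_2=\ell^2+U$ and $\ell\nu=\tau By+\Pi x$. Taking the inner product of the last identity with $g=x-\tau y$ gives $\ell\nu^{\mathrm T}g=Q_2-Q_1-2Q_3$. Apply the triangle inequality to the planar vectors $(2\sqrt{Q_1Q_2},\,2Q_3)$ and $(2\sqrt{Q_1Q_2},\,Q_2-Q_1)$. This gives
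$$
\big|2(Q_1Q_2+Q_3^2)^{1/2}-(Q_1+Q_2)\big|\le\ell\,|\nu^{\mathrm T}g| .
$$
After division by $\{2(\ell^2+U)\}^{1/2}$, we see that $\sqrt W$ is within $|\nu^{\mathrm T}g|$ of $\{(\ell^2+U)/2\}^{1/2}$. The latter lies between $\ell$ and $\sqrt U$, and $|\ell-\sqrt U|=\ell|L|/(\ell+\sqrt U)\le|L|$. ∎

Let $N_t=\tau\theta+\operatorname{tr}(\Pi B)$, so that $N_0=N$. Define
$$
\zeta=\sqrt N\,t,\qquad D=|\sqrt U-\sqrt{N_t}|+|L|+|\nu^{\mathrm T}g|,\qquad R=1+|\zeta|+D .
$$
Write $P$ for the law of $(\zeta,g)$ and $P^*$ for the standard normal law on $\mathbb R^{p+2}$.

**Lemma 3.** *For $1\le z\le c_0\sqrt N$, we have $P(R>z)+P^*(R>z)\le Ce^{-cz^2}$. On the set $\{R\le z\}$, we have $|\ell-\sqrt N|\le z$ and $|\log(dP/dP^*)|\le Cz^3/\sqrt N$.*

*Proof.* We first estimate $p_A(t)$ uniformly in $A$. The matrix $H_x$ is obtained from $H$ by subtracting a positive semidefinite matrix of rank at most one. The matrix $A$ has the eigenvalues of $H_x^{1/2}P_yH_x^{1/2}$, which is obtained from $H_x$ in the same way. By interlacing, the $i$th eigenvalue of $A$ lies in $[h_{i+2},h_i]$, where $h_i=0$ for $i>p$. Consequently,
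$$
0\le\operatorname{tr}f(H)-\operatorname{tr}f(A)\le2
$$
for every nondecreasing $f:[0,\infty)\to[0,1]$. Put $M_t=\tau\theta+\operatorname{tr}\Pi$, so that $M_0=n$. It follows that
$$
M_t-2\le ES_{A,t}\le M_t,\qquad |\operatorname{Var}S_{A,0}-N|\le2 .
$$

Let $\varphi$ be the characteristic function of $S_{A,0}-ES_{A,0}$, and put $N'=\operatorname{Var}S_{A,0}$. Considering each summand separately gives $|\varphi(s)|\le e^{-N'(1-\cos s)}$ for all $s$, and $\log\varphi(s)=-N's^2/2+O(N'|s|^3)$ for $|s|\le1$. Hence $|\varphi(s)-e^{-N's^2/2}|\le CN|s|^3e^{-cNs^2}$ on $[-\pi,\pi]$. Since $|n-1-ES_{A,0}|\le1$, Fourier inversion yields
$$
p_A(0)=(2\pi N)^{-1/2}\{1+O(N^{-1/2})\}.
$$

For fixed $A$, the laws of $S_{A,t}$ form an exponential family. Thus $\partial_t\log p_A(t)=n-1-ES_{A,t}$, which is within one of $n-M_t$. Put $\Psi(t)=\int_0^t(M_s-n)\,ds$. By Lemma 2,
$$
\frac{dP}{dP^*}=\frac WN\exp\{\zeta^2/2-\Psi(t)+\vartheta\},\qquad|\vartheta|\le|t|+CN^{-1/2}. \tag{S.4}
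$$
We have $\Psi(0)=\Psi'(0)=0$, $\Psi''(t)=N_t$ and $|\partial_tN_t|\le N_t$. Therefore $Ne^{-|t|}\le N_t\le Ne^{|t|}$.

On $\{R\le z\}$, we have $|t|\le1$. Hence $|\sqrt{N_t}-\sqrt N|\le|\zeta|$ and $|\Psi(t)-\zeta^2/2|\le C|\zeta|^3/\sqrt N$. By Lemma 2, $\ell$ and $\sqrt W$ are within $z$ of $\sqrt N$. Together with (S.4), this proves the second assertion.

Under $P^*$ and given $t$, the variables $L$ and $\nu^{\mathrm T}g$ are centered normal with variance at most one. Also, $\sqrt U$ is $1/2$-Lipschitz in $g$, and $U$ has mean $N_t$. By (G1), $P^*(D>z\mid t)\le Ce^{-cz^2}$ for all $z$ and $t$, which bounds $P^*(R>z)$.

For all $t$, we have $W/N\le2e^{|t|}(1+D^2)$ and $\Psi(t)\ge N(e^{-|t|}-1+|t|)\ge N\min(t^2,|t|)/3$. By (S.4), when $N$ is large, the density of $P$ is at most
$$
C\,\phi(g)\,(1+D^2)\exp\{-\min(\zeta^2,\sqrt N|\zeta|)/6\}.
$$
Integrating over $\{R>z\}$ and using $z\le\sqrt N$ gives $P(R>z)\le Ce^{-cz^2}$. ∎

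*Completion of the proof under D1.* Let $F=J(H+\kappa I)^{-1}=(\Gamma\Sigma^{1/2},0)$. Then $m=\mu+Fu$, $\omega=\|B_0u\|$ and $FB_0u=\Gamma\Sigma(\beta-m)$. So, under $P^*$, the vector
$$
\xi=N^{-1/2}F(\zeta B_0u+\omega g)
$$
has the law (2.3).

The resolvent identity gives $\tau B=(H+\kappa I)^{-1}E_t$, where $E_t=I+(e^t-1)B$. Thus (S.1) reads
$$
\hat\beta-m=F\{(e^t-1)Bu+\|Bu\|\,\ell^{-1}E_tg\}.
$$
Moreover, $B=e^{-t}E_tB_0$, so $\|Bu-B_0u\|\le C|t|\omega$ for $|t|\le1$. Put $\bar F=\omega F/\sqrt N$. On $\{R\le z\}$, Lemma 3 now gives
$$
\hat\beta-m-\xi=\bar F(\eta_0+\eta_1g+\eta_2Bg),
$$
for a vector $\eta_0$ and scalars $\eta_1,\eta_2$ with $\|\eta_0\|\le Cz^2/\sqrt N$ and $|\eta_1|+|\eta_2|\le Cz/\sqrt N$.

By (2.4), $\bar FB^2\bar F^{\mathrm T}\preceq\bar F\bar F^{\mathrm T}\preceq V$. In particular, $\|\bar F\eta_0\|_*\le v_*\|\eta_0\|$. Define
$$
\mathcal G=\{R\le z,\ \|\bar Fg\|_*\le w_*+v_*z,\ \|\bar FBg\|_*\le w_*+v_*z\}.
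$$
Applying (G1) and (G2) given $t$, we get $P^*(\{R\le z\}\setminus\mathcal G)\le2e^{-z^2/2}$. By Lemma 3, $\mathcal G^c$ has probability at most $Ce^{-cz^2}$ under both $P^*$ and $P$, provided that $c_0$ is small.

On $\mathcal G$, we have $\|\hat\beta-m-\xi\|_*\le\varepsilon$, and the two densities agree within a factor $e^{Cz^3/\sqrt N}$. This proves (2.6) in both directions. Inequality (2.7) follows from (2.6) and (G1).

*Extension to D2 and D3.* Under D2, left invariance of $Z$ shows that the law of $\hat\beta$ given $\epsilon$ depends only on $\hat\sigma$.

Under D3, the matrix $Q=(ZZ^{\mathrm T})^{-1/2}Z$ is uniformly distributed among matrices with orthonormal rows. It is independent of $\eta=(ZZ^{\mathrm T})^{-1/2}\epsilon$, and
$$
\hat\beta=\mu+\Lambda\Sigma^{1/2}Q^{\mathrm T}(QH'Q^{\mathrm T})^{-1}(Qu'+\eta).
$$
By left invariance of $Q$, the law of $\hat\beta$ given $\eta$ depends only on $\|\eta\|$, and hence only on $\hat\sigma$.

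In either case, the required conditional law can be realized inside a D1 model by multiplying its errors by $\lambda=\sigma/\hat\sigma$. Here $\lambda^{-2}$ has the $\chi^2_n/n$ law in the first case and the $F_{n,p-n+1}$ law in the second. We always have $N\le n$, and $N\le\sum_i(1-\psi_i)=p-n$ when $\theta=0$. By (G1), $|\lambda-1|\le Cz/\sqrt N$ except with probability $Ce^{-cz^2}$.

The rescaling changes the statistic by $(\lambda-1)\{\hat\beta(\epsilon)-\hat\beta(-\epsilon)\}/2$, and both $\hat\beta(\epsilon)$ and $\hat\beta(-\epsilon)$ satisfy (2.7). So the change has seminorm at most $Cz(w_*+v_*z)/\sqrt N$, except with probability $Ce^{-cz^2}$. Adjusting the constants completes the proof. ∎

### S2. Proofs of Theorems 1 and 2

We prove (a)–(d) for any polyhedron
$$
\mathcal K=\{b:a_i^{\mathrm T}(b-m)<d_i,\ i=1,\dots,k\},\qquad a_i\ne0 .
$$
If all $d_i>0$, put $\|b\|_*=\max_i|a_i^{\mathrm T}b|/d_i$, $w=w_*$ and $v=v_*$. Otherwise, put $w=v=\infty$. Both $\mathcal E_\alpha^+$ and $\mathcal R$ have this form with $k\le2p^2$, and $w,v$ are then the indices of Section 2.

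*Part (a).* Take
$$
z^2=c_1(w-1)^2\min\{N/\max(1,w)^2,\,v^{-2}\}.
$$
If $z<1$, the claims hold by enlarging $C$. Otherwise, for small $c_1$, Proposition 1 applies, and both $\varepsilon$ and $v$ are at most $|w-1|/4$.

If $w<1$, apply (2.6) to $\mathcal A=\{b:\|b-m\|_*\ge1\}$, which contains $\mathcal K^c$. By (G1), the normal probability on the right of (2.6) is at most $\exp\{-(w-1)^2/(8v^2)\}$.

If $w>1$, let $f(b)=\max_ia_i^{\mathrm T}b/d_i$, so that $\|b\|_*=\max\{f(b),f(-b)\}$. Symmetry and (G1) give
$$
w=Ef(\xi)+\tfrac12E|f(\xi)-f(-\xi)|\le Ef(\xi)+v .
$$
Apply (2.6) to $\mathcal A=\mathcal K$. The normal probability is at most $P\{f(\xi)\le1+\varepsilon\}\le\exp\{-(w-1)^2/(8v^2)\}$.

In both cases, this bound is at most $e^{-z^2/(8c_1)}$. For small $c_1$, it absorbs the factor $e^{Cz^3/\sqrt N}$, which proves (a).

*Part (d).* Use the seminorm $\max_i|a_i^{\mathrm T}b|/\operatorname{sd}(a_i^{\mathrm T}\xi)$, for which $v_*=1$ and $w_*\le\sqrt{2\log(2k)}$. If $\log^2(2k)=o(N)$, we can let $z\to\infty$ so slowly that $z^3/\sqrt N\to0$ and $\varepsilon\sqrt{\log(2k)}\to0$. Up to $o(1)$, Proposition 1 places $P(\hat\beta\in\mathcal K)$ between the normal probabilities of the polyhedra obtained by moving every face inward and outward by $2\varepsilon$ standard deviations. Fact (G4) proves (d), uniformly over polyhedra with $k$ faces.

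*Part (b).* Sufficiency follows from (a). For necessity, part (d) with $k=1$ gives
$$
P(\hat\beta\in\mathcal K)\le\min_i\Phi\{d_i/\operatorname{sd}(a_i^{\mathrm T}\xi)\}+o(1),
$$
where $\Phi$ is the standard normal distribution function. So the margins are eventually positive, and $v\to0$. If $w\ge1+\eta$ along a subsequence for some $\eta>0$, then (a) gives $P(\hat\beta\in\mathcal K)\to0$ along it. This is a contradiction.

*Part (c).* Since $v\le\sqrt{\pi/2}\,w$, we have $v\to0$. Take $z=K/v$, with the constant $K$ so large that the last term of (2.6) is at most $Ce^{-1/v^2}$. Then $\varepsilon\to0$ and $z^3/\sqrt N=o(v^{-2})$. By (2.6) and (G1),
$$
P(\hat\beta\notin\mathcal K)\le e^{o(v^{-2})}\exp\{-(1-\varepsilon-w)^2/(2v^2)\}+Ce^{-1/v^2}.
$$
Now choose $i$ attaining the maximum in $v$. Applying the reverse inequality to $\{b:a_i^{\mathrm T}(b-m)\ge(1+\varepsilon)d_i\}$ gives
$$
1-\Phi\{(1+\varepsilon)/v\}\le e^{o(v^{-2})}P(\hat\beta\notin\mathcal K)+Ce^{-1/v^2}.
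$$
The two displays prove (c).

*Part (e).* Suppose that $P(\hat\beta\in\mathcal E_\alpha)\to1$. By (d) with $k=1$, $P(|m_j+\xi_j|\le\alpha)\to0$ uniformly over $j\in\mathcal M_0$. Condition (2.8) implies $\alpha/s_j\ge1/2$. So this probability is at least $\Phi(x_j+1/2)-\Phi(x_j)$, where $x_j=\max(d_j/s_j,0)$. It follows that $\min_{j\in\mathcal M_0}d_j/s_j\to\infty$.

The polyhedron $\{b:\operatorname{sgn}(m_j)b_j>-\alpha,\ j\in\mathcal M_0\}$ has margins $d_j+2\alpha$. Its indices satisfy $v\to0$ and, by (G3) and (2.8), $w\le3/4$ eventually. By (a), it contains $\hat\beta$ with probability tending to one. Its intersection with $\mathcal E_\alpha$ is $\mathcal E_\alpha^+$. The converse is immediate. ∎

### S3. Proofs of Corollaries 1 and 2

*Corollary 1.* Equation (2.2) gives $h_1+\kappa\ge t_0/n$. Hence $\kappa\ge t_0/(2n)\ge h_1$, and $N\ge n/2$ by (2.5). The singular values of $\Lambda^{-1/2}\Gamma\Sigma^{1/2}$ are
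$$
\frac{\sqrt{h_i}}{h_i+\kappa}\le\frac{\sqrt{h_1}}{h_1+\kappa}\le\frac{n\sqrt{h_1}}{t_0}.
$$
Thus $s_j\le\bar s$ by (2.4). Take $\alpha$ at the midpoint of the gap defining $\Delta$. Then $v_\alpha\le2\bar s/\Delta$, and $w_\alpha\le1/2$ by (G3). Theorem 1(a) gives the bound.

For the last assertion, note that $h_1\le\|\Lambda\Sigma\|_\infty$, and that consequently $\|\Lambda\Sigma\|_\infty\le\kappa/2$. Since $\beta-m=(I+\Lambda\Sigma/\kappa)^{-1}(\beta-\mu)$, we obtain $\|\beta-m\|_\infty\le2\|\beta-\mu\|_\infty$. ∎

*Corollary 2.* Put $h=1-\varrho$, $\psi=\psi_2=\dots=\psi_p$, $\delta=\beta-\mu$ and $\bar\delta=\mathbf 1^{\mathrm T}\delta/p$. From $\psi_1+(p-1)\psi=n$ and $\psi\le\psi_1<1$, we get
$$
\psi\le n/p\le1/2,\qquad \psi\sim n/p,\qquad N\sim n(1-n/p),\qquad \kappa=h(1-\psi)/\psi .
$$
We have $m=\mu+\psi\delta+(\psi_1-\psi)\bar\delta\mathbf 1$, where $|\bar\delta|\le kb/p=o(\psi b)$. Since $h_1(1-\psi_1)^2\le\kappa/4$,
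$$
\omega^2-\sigma^2=h(1-\psi)^2(kb^2-p\bar\delta^2)+h_1(1-\psi_1)^2p\bar\delta^2=h(1-\psi)^2kb^2\{1+O(k/n)\}.
$$
With $s_0=\psi\omega/\sqrt{hN}$, it follows that
$$
s_0\big(\sqrt{2\log p}+\sqrt{2\log k}\big)/(\psi b)\sim(n^*/n)^{1/2}. \tag{S.5}
$$

Next, $\Gamma\Sigma^{1/2}=\psi h^{-1/2}I+(\psi_1h_1^{-1/2}-\psi h^{-1/2})\mathbf 1\mathbf 1^{\mathrm T}/p$, and $\psi_1^2/h_1\le1/(4\kappa)\le\psi/h$. So the first term of $\xi_j$ in (2.3) is $s_0g_j$ plus a variable common to all $j$, with standard deviation $O(s_0/\sqrt n)$. By the Cauchy–Schwarz inequality, the coefficient of $\zeta$ is at most $\{1+o(1)\}s_0$ in absolute value. Hence $s_j\le\{\sqrt2+o(1)\}s_0$. By (G3), uniformly over nonempty sets $\mathcal J$,
$$
E\max_{j\in\mathcal J}|\xi_j|=s_0\big\{\sqrt{2\log|\mathcal J|}+O(1)\big\}. \tag{S.6}
$$

Suppose that $\liminf n/n^*>1$. Choose $\eta>0$ such that the left side of (S.5) is eventually at most $1-2\eta$, and take $\alpha=s_0\sqrt{2\log p}+\eta\psi b$. The inactive coordinates and the correctly specified active coordinates eventually have margins at least $s_0\sqrt{2\log p}+\eta\psi b/2$. The omitted coordinates have margins at least $s_0\sqrt{2\log k}+\eta\psi b/2$.

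Since $s_0=o(\psi b)$, we have $v_\alpha\to0$. By (S.6), the expected maximum of $|\xi_j|/d_j$ within each of the three classes is at most $(1+\eta/2)^{-1}+o(1)$. By (G1), combining the classes adds at most $3v_\alpha$. Theorem 1(b) applies. Moreover, $\mathcal E_\alpha^+\subset\mathcal R$ eventually, because $m$ and $\beta$ have the same signs on $\mathcal M_0$.

Suppose that $\limsup n/n^*<1$. Restrict the maximum in $w_{\mathcal R}$ to omitted indices $j$, for which $d_{jl}^\pm\sim\psi b$. By (S.5) and (S.6), $w_{\mathcal R}\ge\{1-o(1)\}(n^*/n)^{1/2}$. Theorem 2 gives $P(\hat\beta\in\mathcal R)\not\to1$.

Finally, assume that $P(\hat\beta\in\mathcal E_\alpha)\to1$. Part (b), applied to the polyhedron $\{b:|b_j|<\alpha,\ j\notin\mathcal M_0\}$, gives $\alpha\ge\{1-o(1)\}s_0\sqrt{2\log p}$. Since $\sqrt2<3/2$ and $2|\mathcal M_0|\le p$, condition (2.8) eventually holds. Part (e) then implies $P(\hat\beta\in\mathcal R)\to1$, a contradiction. ∎

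### S4. Proof of Theorem 3

We may assume that $T^{\mathrm T}\Sigma T=I_q$. Then $XT$ is a standard normal matrix, independent of $Y-X\mu\sim\mathrm N(0,\omega_0^2I)$. Hence $\tilde\mu-\mu=T\hat a$, where $\hat a$ has the scaled multivariate $t$ law of $\omega_0g'/\chi_{n-q+1}$. From (2.1),
$$
\hat\beta_T=\hat\beta+(I-\Gamma\Sigma)T\hat a-\mathcal D\hat a,\qquad \mathcal D=(\Lambda X^{\mathrm T}\Omega X-\Gamma\Sigma)T .
$$

Fix a unit vector $a\in\mathbb R^q$. Consider the model with prior mean zero, coefficient vector $\omega Ta$ and error standard deviation $\omega$. Its center is $\omega\Gamma\Sigma Ta$, and the covariance of its vector (2.3) is at most $3V$. Averaging its statistics at errors $\epsilon$ and $-\epsilon$ gives $\omega\Lambda X^{\mathrm T}\Omega XTa$. Thus (2.7) and (G2) imply
$$
P\{\omega\|\mathcal Da\|_*>C(w_*+v_*z)\}\le Ce^{-cz^2}.
$$
Take $z=K\sqrt q$ for a large constant $K$. This is admissible because $q=o(\sqrt N)$. A union bound over a $1/2$-net of the unit sphere, of size at most $5^q$, gives
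$$
\sup_{\|a\|=1}\|\mathcal Da\|_*=O_p(\sqrt q\,w_*/\omega).
$$
Since $\|\hat a\|=O_p(\omega_0\sqrt{q/n})$ and $N\le n$, (3.1) follows.

Now take $\|b\|_*=\max_j|b_j|/d_j$. Proposition 1 and (G1) give $\|\hat\beta-m\|_*\le w_\alpha+o_p(1)$. The vector $(I-\Gamma\Sigma)T\hat a$ has the law of $\sqrt n\,\xi'/\chi_{n-q+1}$, so its norm is at most $w'_\alpha+o_p(1)$. Hence $\|\hat\beta_T-m\|_*<1$ with probability tending to one, and this implies $\hat\beta_T\in\mathcal E_\alpha$. ∎
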